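# The Exchange Rate Between Reasoning Steps and Context Length in Gaussian In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Longer chains of thought (CoTs) can make up for shorter prompts, but existing analyses of this trade-off concern particular networks. We determine the best possible trade-off for noiseless in-context linear regression with Gaussian weights and Gaussian features of arbitrary covariance $\Lambda$. We allow any model that reads the $n$ examples of its prompt through $k$ sequential steps of $h$ attention heads, with keys and values linear in the features. The attention nonlinearity, the computation between steps and the training data are unrestricted.

Our analysis has three findings. First, if $hk^4\log n\ll\min(n,\operatorname{tr}\Lambda/\|\Lambda\|)$, an explicit scalar recursion gives the optimal prediction error up to a factor $1+o(1)$. A single linear head with momentum attains it. Second, for eigenvalues $i^{-\alpha}$ with $\alpha>1$, dimension at least $n$, fixed $k$ and $h\le n^{1-\Omega(1)}$, the optimal error is $n^{1-\alpha}(n/h)^{(\alpha-1)(1-1/\alpha)^k}$ up to logarithmic factors. Each reasoning step therefore improves the *exponent* of the scaling law. Third, any step of our optimal chain can be repeated indefinitely. With high probability it converges to an exact fit of an in-distribution prompt whose length exceeds $n$ by a large multiple of $\sqrt n$.

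## 1 Introduction

Test-time scaling lets a model spend more computation on a problem without changing its parameters. A basic question is how much this computation is worth when measured in data.

Javanmard, Mirzasoleiman and Mirrokni (2025) studied this question for in-context weight prediction. They showed that one linear self-attention layer, trained on prompts of length $n$, learns the preconditioner $((1+\frac1n)\Lambda+\frac1n\operatorname{tr}(\Lambda)I)^{-1}$. Repeating the layer at test time can compensate for a small $n$, and it can also diverge. Their guarantee is an upper bound for one architecture, and it requires test prompts of length $\Omega(k^2d)$ for $k$ steps in dimension $d$. This leaves three questions.

* (i) With unlimited training data and any attention mechanism, what is the smallest error that $k$ reasoning steps can reach?
* (ii) Which property of the data sets this limit, and can parallel computation replace sequential steps?
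* (iii) Does an optimal model remain stable when it reasons beyond the horizon it was built for?

We answer these questions in the same Gaussian data model, with error measured by prediction loss. Throughout, the model accesses the features only through attention with linear keys and values.

Our **main contributions** are as follows.

* (a) In Section 3.2 we prove matching non-asymptotic bounds on the optimal error. They do not depend on the ambient dimension. They agree up to $1+o(1)$ once $n$ and the effective rank of $\Lambda$ are much larger than $hk^4\log n$. In this regime, $k$ steps on $n$ examples are worth one step on $n_k$ examples, where
$$n_1=n,\qquad n_{t+1}=n_t\cdot\frac{n}{\operatorname{tr}\big[\Lambda(\Lambda+\frac{\operatorname{tr}\Lambda}{n_t}I)^{-1}\big]}.$$
The lower bound is our main result. It covers softmax attention, arbitrary computation on the reasoning tokens, and every choice of training data.
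* (b) In Section 3.3 we derive a joint scaling law in context length, steps and heads for power-law spectra. For each fixed number of steps it is tight up to logarithms.
* (c) In Section 4 we give the stability threshold for repeating a step of the optimal chain. For every covariance and every step, in-distribution prompts slightly longer than $n$ meet it with high probability.

## 2 Related Work

**CoT for in-context regression.** Huang et al. (2025) showed that CoT supervision teaches linear attention to run gradient descent. For isotropic features, Cai and Cao (2026) showed that further training on the true weights produces heavy-ball momentum, and Takanami and Pehlevan (2026a,b) derived phase diagrams for overthinking. Bordelon et al. (2025) obtained depth and context scaling laws for deep linear attention. Gatmiry et al. (2024) proved worst-case depth lower bounds for linear and ReLU attention. Our lower bound applies to each covariance separately and to any attention nonlinearity.

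**Approximate message passing (AMP).** The recursion in (a) is the state evolution of Bayes AMP, and our optimal chain is that algorithm written with momentum (Donoho et al., 2009; Bayati and Montanari, 2011; Berthier et al., 2020). Neither is new. The isotropic case is also related to average-case acceleration (Pedregosa and Scieur, 2020).

The closest earlier results are those of Celentano et al. (2020) and Montanari and Wu (2022). They prove that Bayes AMP is optimal among first-order methods built from Lipschitz maps, for more general priors and label models than ours. They take $n/d$ to a constant, keep the number of iterations fixed, and identify the limiting normalized error. Our bound holds at finite $n$, for arbitrary measurable algorithms and for growing $k$ and $h$. Its accuracy is *multiplicative*, which is essential for power-law spectra, where the normalized error tends to zero after one step. Finite-sample analyses of given iterations appear in Rush and Venkataramanan (2018) and Reeves (2025).

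**Query lower bounds and techniques.** Braverman et al. (2020) and Dereziński et al. (2026) bound the matrix-vector complexity of linear systems in the worst case over matrices. We use the Gaussian conditioning method of Bolthausen (2014), together with a Gaussian tilting inspired by stochastic localization (Eldan, 2013). Our upper bound draws on the Hermite-polynomial view of AMP (Montanari and Wein, 2022).

## 3 In-context Learning

### 3.1 In-context weight prediction and attention-based reasoners

A task is a covariance matrix $\Lambda\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. A prompt consists of $X=[x_1|\cdots|x_n]$ and $y=X^\top w$, where $x_i\sim\mathsf N(0,\Lambda)$ and $w\sim\mathsf N(0,I_d)$ are independent. The risk of an estimate $\hat w$ is its prediction error on a fresh example,
$$\mathbb E\,(\hat w-w)^\top\Lambda(\hat w-w).$$

**Definition 3.1.** A *$(k,h)$-reasoner* knows $\Lambda$ and $y$ and may use internal randomness. Each of its $k$ steps has two phases.

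1. *Scoring.* It chooses $h$ vectors $u\in\mathbb R^d$ and receives $X^\top u$ for each.
2. *Aggregation.* It chooses $h$ vectors $z\in\mathbb R^n$ and receives $Xz$ for each.

Every choice, including the final output $\hat w$, is an arbitrary measurable function of everything received so far. We write $R^*_{k,h}(n)$ for the infimum of the risk over all $(k,h)$-reasoners.

Consider an attention head whose keys and values are linear in the features, with any dependence on labels and positions added. Its logits are determined by one vector $X^\top u$. Any activation, softmax included, turns them into weights $z$, and the output is then determined by $Xz$.

Definition 3.1 therefore covers the model of Javanmard et al. (2025). It also allows arbitrary MLPs on reasoning tokens, attention among those tokens, and parallel chains whose heads add up to $h$. A decoder with $L$ layers that attend to the raw prompt uses $L$ steps per token. Training data independent of the test prompt count as internal randomness, so a lower bound on $R^*_{k,h}$ holds for every training set and task mixture.

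The definition does not cover networks that rewrite the features of the prompt tokens through MLPs or self-attention.

### 3.2 The optimal test-time scaling law

Define
$$\mathcal E(s)=\sum_{i=1}^d\frac{\lambda_i}{1+s\lambda_i},\qquad s_0=0,\qquad s_{t+1}=\frac{n}{\mathcal E(s_t)}.\tag{3.1}$$
The sequence $s_t$ is strictly increasing. We also set
$$r_\Lambda=\frac{\operatorname{tr}\Lambda}{\lambda_1},\qquad \nu=\min(n,r_\Lambda).$$

**Theorem 3.2.** *For all $\Lambda\succ0$ and all $n,k,h\ge1$,*
$$R^*_{k,h}(n)\ \ge\ \Big(1-90\,k^2\sqrt{\frac{h\log(2n)}{\nu}}\Big)\,\mathcal E(s_k).$$

To match this bound, let $\Gamma_t=\Lambda+I/s_t$ and $\beta_t=s_{t-1}/s_t$. Starting from $w_0=w_{-1}=0$, consider the chain
$$w_t=w_{t-1}+\Gamma_t^{-1}\Big[\frac1nX(y-X^\top w_{t-1})+\beta_t\Lambda(w_{t-1}-w_{t-2})\Big].\tag{3.2}$$
Each step uses one linear attention head and the last two estimates. Its weights depend on $\Lambda$, $n$ and $t$, but not on the prompt.

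**Theorem 3.3.** *For all $\Lambda\succ0$ and all $n,k\ge1$, the risk of $w_k$ in (3.2) is at most $\exp(20k^3/\nu)\,\mathcal E(s_k)$.*

Together, the two theorems give the scaling law.

**Corollary 3.4.** *Along any sequence of problems with $hk^4\log(2n)=o(\nu)$,*
$$R^*_{k,h}(n)=(1+o(1))\,\mathcal E(s_k).$$
*The same holds for the minimum population risk over any class of $(k,h)$-reasoners that contains (3.2).*

**Remark (The exchange rate).** Put $n_t=s_t\operatorname{tr}\Lambda$, which is the sequence in the introduction. Then $\mathcal E(s_k)$ is the value that (3.1) assigns to a single step on $n_k$ examples.

The quantity $\mathrm{df}(s)=s\,\mathcal E(s)$ is a soft count of the eigenvalues above $1/s$. If eigenvectors are viewed as skills, it counts the skills resolved so far. By (3.1),
$$\mathcal E(s_k)=\operatorname{tr}(\Lambda)\prod_{t=1}^k\frac{\mathrm{df}(s_t)}{n}.\tag{3.3}$$
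Each step multiplies the error by the number of resolved skills per example. For $\Lambda=I$ this gives $d/\sum_{j=0}^k(n/d)^j$.

**Remark (Which training prompts are needed).** Up to rounding and a scalar factor $1-1/n_t$, the matrix $\Gamma_t^{-1}$ is the preconditioner that one-step training produces on prompts of length $n_t-1$. The optimal chain thus uses preconditioners fitted to longer and longer prompts, although its own prompt stays fixed.

### 3.3 Hardness and long-tailed tasks

The function $\lambda\mapsto\lambda/(1+s\lambda)$ is concave. Among tasks with a given dimension and trace, the isotropic one therefore maximizes $\mathcle{}\mathcal E(s)$ for every $s$, and by induction it maximizes $\mathcal E(s_k)$. Yet it has the smallest value of the hardness measure $\operatorname{tr}\Lambda/\lambda_{\min}$ of Javanmard et al. (2025). That measure describes weight recovery with one fixed preconditioner. The prediction error of an optimal reasoner is governed by the curve $\mathrm{df}(s)$ instead.

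For long-tailed spectra, this curve gives an explicit law.

**Theorem 3.5.** *Fix $\alpha>1$, $k\ge1$ and $0\le a<1$, and put $\gamma_k=(\alpha-1)(1-1/\alpha)^k$. Let $\lambda_i=i^{-\alpha}$, $d\ge n$ and $1\le h\le n^a$. There are $c,C>0$, depending only on $(\alpha,k,a)$, such that for all large $n$,*
$$c\,n^{1-\alpha}\Big(\frac{n}{h\log n}\Big)^{\gamma_k}\ \le\ R^*_{k,h}(n)\ \le\ C\,n^{1-\alpha}\Big(\frac nh\Big)^{\gamma_k}.$$

**Remark (Sequential and parallel scaling).** Each step closes a fraction $1/\alpha$ of the remaining gap to the exponent $\alpha-1$. For $\alpha=2$ and one head, the optimal errors after one, two and three steps are $n^{-1/2}$, $n^{-3/4}$ and $n^{-7/8}$, up to logarithms. Using $\sqrt n$ heads at every step gains the same exponent as one additional step.

By comparison, suppose the one-step model trained at length $n$ is repeated $k$ times. Even with an infinite test prompt, it retains at least a fraction $4^{-k}$ of the error in each direction with $\lambda_i\le\operatorname{tr}(\Lambda)/n$. Its exponent therefore does not improve with $k$.

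## 4 Reasoning beyond the training horizon

The chain (3.2) has different weights at each step. Suppose that weights are available for only $K$ steps, and that the model continues by reusing $(\Gamma_K,\beta_K)$ for all $t\ge K$. These weights were chosen for step $K$ alone, so their stability under repetition is not evident.

We keep the weights computed from $(\Lambda,n)$, but let the test prompt $X$ have $m$ examples, with $1/m$ in place of $1/n$ in (3.2). Put
$$\widehat\Sigma=\frac1mXX^\top,\qquad T_K=(1+\beta_K)\Lambda+\frac1{s_K}I.$$

**Theorem 4.1.** *The following hold for every $\Lambda\succ0$ and $n,K\ge1$.*

* *(a) If $\widehat\Sigma\prec2T_K$, then $w_t$ converges geometrically to a vector that fits all labels. The limit is $w$ if $X$ has rank $d$. If $\widehat\Sigma\not\preceq2T_K$, the repeated step has an exponentially growing mode.*
* *(b) If the test features are i.i.d. $\mathsf N(0,\Sigma)$ with $\Sigma\preceq\Lambda$, and $m\ge n$, then $\widehat\Sigma\prec2T_K$ with probability at least $1-\exp(-(m-n)^2/(16m))$.*
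* *(c) The threshold $m\approx n$ cannot be lowered in general. If $\Sigma=\Lambda=I$, $d=n\to\infty$ and $m/n\to c\in(0,1)$, the chain diverges with probability tending to one.*

Part (b) places no condition on the dimension, the conditioning or the number of repetitions. It rules out divergence, but does not assert that the test error decreases monotonically.

**Remark (Skill coverage).** Along a direction that is nearly absent from the training task, the tolerated test variance is about $2/s_K=2\operatorname{tr}(\Lambda)/n_K$. The factor $n_K/n$ by which reasoning enlarges the effective context is also the factor by which this tolerance shrinks.

## 5 Conclusion

We identified the optimal exchange rate between reasoning steps and context length for Gaussian in-context regression, among models that read the prompt through linear keys and values. When the context length and effective rank are large compared with $hk^4\log n$, no attention nonlinearity or choice of training data improves on one linear head with momentum at leading order.

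Several questions remain open. We do not treat nonlinear labels or networks that transform the prompt features. We exhibit the optimal weights but do not show that gradient training finds them. Theorem 4.1 concerns repeating one step, and we do not know whether restarting the whole $K$-step block is always stable.

## A Proofs of Theorems and Technical Lemmas

Write $X=\Lambda^{1/2}Z$ and $\theta=\Lambda^{1/2}w$. Then $Z$ has i.i.d. standard Gaussian entries, $\theta\sim\mathsf N(0,\Lambda)$, $y=Z^\top\theta$, and the risk is $\mathbb E\|\hat\theta-\theta\|^2$. Queries to $X$ and to $Z$ are equivalent.

Let $\ell_i(s)=\lambda_i/(1+s\lambda_i)$. We use two elementary facts:
$$\ell_1(s)\le\mathcal E(s)/r_\Lambda,\qquad\mathcal E(\kappa s)\ge\mathcal E(s)/\kappa\quad(\kappa\ge1).\tag{A.1}$$
The first holds because $\ell_i(s)/\ell_1(s)\ge\lambda_i/\lambda_1$.

### A.1 Proof of Theorem 3.2

Each aggregation returns, in effect, a noisy multiple of $\theta$. We show that the total signal collected is limited by the current error, and that the error is limited by the total signal. Alternating these two bounds gives (3.1).

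Let $0<\varepsilon\le1/2$ satisfy $\nu\ge16hk/\varepsilon^2$, and put $q=2hk$. Then $n,d\ge q+3$. We may assume that the reasoner is deterministic. After orthogonalizing and padding, we may also assume that its scoring queries are orthonormal and that its aggregation queries are orthonormal. We process queries one at a time.

We give the reasoner extra information: the value $N=\|\theta\|^2$ at the start, and $\langle u,\theta\rangle$ with each scoring query $u$. The *history* is everything it has received. Let $U$ and $V$ be the spans of the scoring and aggregation queries so far, and define
$$\theta_\perp=P_{U^\perp}\theta,\qquad\rho=\|\theta_\perp\|,\qquad\tilde y=Z^\top\theta_\perp.$$
Both $\rho$ and $\tilde y$ are functions of the history.

Given $\theta$, the history consists of adaptively chosen linear measurements of $Z$. Hence, given $\theta$ and the history, the block of $Z$ on $(U+\mathbb R\theta)^\perp\times V^\perp$ is still standard Gaussian. This determines the law of each response.

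*Aggregation query $z\perp V$.* The vector $P_UZz$ is already known. The new information is
$$G=P_{U^\perp}Zz=\omega\theta_\perp+\xi,\qquad\omega=\langle z,\tilde y\rangle/\rho^2,\tag{A.2}$$
where $\xi$ is standard Gaussian on $(U+\mathbb R\theta)^\perp$. The number $\omega$ is known before the response arrives.

*Scoring query $u\perp U$.* Put $b=\langle u,\theta\rangle$, and use primes for updated quantities. Then $\rho'^2=\rho^2-b^2$ and $\tilde y'=\tilde y-bZ^\top u$. The vector $P_VZ^\top u$ is already known. Decomposing $u$ along $\theta_\perp$ gives
$$P_{V^\perp}Z^\top u=\frac b{\rho^2}P_{V^\perp}\tilde y+\frac{\rho'}\rho\,\xi,\tag{A.3}$$
where $\xi$ is standard Gaussian on $V^\perp$. After changing the sign of $\xi$ if necessary, this yields
$$\frac{P_{V^\perp}\tilde y'}{\rho'^2}=\frac{P_{V^\perp}\tilde y}{\rho^2}+\sqrt{\rho'^{-2}-\rho^{-2}}\;\xi.\tag{A.4}$$
Thus the rescaled labels move like a Brownian motion with clock $\rho^{-2}$.

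Let $S$ be the sum of $\omega^2$ over the aggregation queries so far. The following two lemmas hold after any fixed number of queries.

**Lemma A.1.** *For every $v>0$,*
$$\mathbb P\big(S>(1+\varepsilon)nv,\ \rho^{-2}\le v\big)\le e^{-n\varepsilon^2/8}.$$

**Lemma A.2.** *For every $s\ge0$ and every function $\hat\theta$ of the history,*
$$\mathbb P\Big(\|\theta-\hat\theta\|^2\le(1-\varepsilon)^2\mathcal E(s),\ S\le s,\ N\le2\operatorname{tr}\Lambda\Big)\le\Big(\frac{4\nu\operatorname{tr}\Lambda}{\mathcal E(s)}\Big)^{hk}e^{-\varepsilon^2\nu/16}.$$

Take $\varepsilon^2=80hk^2\log(2n)/\nu$. It suffices to prove a lower bound of $(1-10k\varepsilon)\mathcal E(s_k)$, so we may assume $\varepsilon\le1/(10k)$. The conditions imposed on $\varepsilon$ above then hold. Put $\kappa=(1+\varepsilon)/(1-\varepsilon)^2$, which satisfies $\kappa^k\le2$.

For $t\ge1$ we have $\mathrm{df}(s_t)\ge\mathrm{df}(s_1)\ge n/(1+n/r_\Lambda)\ge1/2$. By (3.3) and (A.1), for $t\le k$,
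$$\frac{4\nu\operatorname{tr}\Lambda}{\mathcal E(\kappa^ts_t)}\le8n(2n)^k\le(2n)^{4k}.$$
So the bound of Lemma A.2 at $s=\kappa^ts_t$ is at most $1/(2n)$. The same is true of the bound in Lemma A.1. By Chebyshev's inequality, $\mathbb P(N>2\operatorname{tr}\Lambda)\le2/r_\Lambda$.

We claim that, outside the exceptional events of these bounds, $S\le\kappa^ts_t$ after step $t$. This holds for $t=0$. Assume it for $t$, and apply Lemma A.2 after the scoring phase of step $t+1$, with $\hat\theta=P_U\theta$. Scoring does not change $S$, so
$$\rho^2>(1-\varepsilon)^2\mathcal E(\kappa^ts_t)\ge(1-\varepsilon)^2\kappa^{-t}\mathcal E(s_t)=:1/v.$$
Aggregation does not change $\rho$. Lemma A.1, applied at the end of the step, therefore gives $S\le(1+\varepsilon)nv=\kappa^{t+1}s_{t+1}$. This proves the claim.

A final application of Lemma A.2 shows that the output has squared error at least $(1-\varepsilon)^2\kappa^{-k}\mathcal E(s_k)$. The exceptional events have total probability at most $(2k+1)/(2n)+2/r_\Lambda\le4k/\nu\le\varepsilon$. Since $\kappa^{-1}\ge(1-\varepsilon)^3$, the risk is at least
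$$(1-\varepsilon)^{3k+3}\mathcal E(s_k)\ge(1-6k\varepsilon)\mathcal E(s_k).\qquad\blacksquare$$

#### A.1.1 Proof of Lemma A.1

Condition on $\theta$. Put $\Delta_0=1/N$, $P_0=I$ and $\xi_0=y/\sqrt N$. For the $j$-th scoring query, let $\Delta_j$ be the increase in $\rho^{-2}$, and let $P_j$ be the current $P_{V^\perp}$. Using auxiliary randomness, complete the vector $\xi$ in (A.4) to a standard Gaussian $\xi_j\in\mathbb R^n$. Both $\Delta_j$ and $P_j$ are determined before $\xi_j$ is drawn.

Let $B=\sum_j\sqrt{\Delta_j}P_j\xi_j$. By (A.4), we have $P_{V^\perp}B=P_{V^\perp}\tilde y/\rho^2$ at all times. When $z$ is queried, its coefficient $\omega$ therefore equals $\langle z,B\rangle$. All later increments of $B$ are orthogonal to $z$, so $S\le\|B\|^2$.

Now set $\Delta_j$ to zero from the first index at which the partial sum would exceed $v$. This changes nothing on the event $\rho^{-2}\le v$. With one more independent Gaussian $\xi'$, put
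$$\tilde B=\sum_j\sqrt{\Delta_j}\,\xi_j+\Big(v-\sum_j\Delta_j\Big)^{1/2}\xi'.$$
Computing the characteristic function by successive conditioning, from the last term to the first, shows that $\tilde B\sim\mathsf N(0,vI_n)$.

Moreover, $B=\mathbb E[\tilde B\mid\theta,Z]$. By Jensen's inequality, the moment generating function of $\|B\|^2/v$ at positive arguments is at most that of $\chi^2_n$. Chernoff's bound now gives probability at most $\exp(-\frac n2(\varepsilon-\log(1+\varepsilon)))\le e^{-n\varepsilon^2/8}$. $\blacksquare$

#### A.1.2 Proof of Lemma A.2

We show that the posterior of $\theta$ is a Gaussian restricted to a sphere, and then bound the effect of this restriction.

**Step 1: a Gaussian filter.** We maintain a Gaussian law $\mu$ on an affine subspace of $\mathbb R^d$, with variable $\vartheta$. It starts as $\mathsf N(0,\Lambda)$ and is updated as follows.

* After a scoring query, condition on $\langle u,\vartheta\rangle=b$. If this functional is already constant on the subspace, do nothing.
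* After an aggregation query, reweight by $\varphi(G-\omega P_{U^\perp}\vartheta)$, where $\varphi$ is the standard Gaussian density on $U^\perp$. Call the normalized result $\mu^G$. Then condition on $\langle G,\vartheta\rangle=\omega\rho^2$.

The direction space $\mathcal D$ of $\mu$ lies in $U^\perp$ and has codimension at most $q$ in $\mathbb R^d$. The precision of $\mu$ is the compression of $\Lambda^{-1}+SI$ to $\mathcal D$. By Cauchy interlacing, when $S\le s$ the covariance eigenvalues $c_1\ge c_2\ge\cdots$ satisfy
$$c_i\ge\ell_{i+q}(s),\qquad i\le d-q.\tag{A.5}$$
The same holds for $\mu^G$, with the updated value of $S$. Put $c=\ell_{q+3}(s)$.

**Step 2: the posterior.** As usual, $\delta(F)$ denotes surface measure on $\{F=0\}$ divided by $\|\nabla F\|$. Write $\delta_N=\delta(\|\vartheta\|^2-N)$, and let $p$ be the total mass of $\delta_N\mu$. Thus $p$ is the density of $\|\vartheta\|^2$ under $\mu$, evaluated at $N$.

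We claim that the posterior of $\theta$ is $\delta_N\mu/p$. This holds initially, since the law of $y$ depends on $\theta$ only through $N$.

In the induction we exchange the order of integration of $\delta$-factors. The coarea formula permits this wherever the constraint gradients are linearly independent. That is almost surely the case here. Indeed, $\dim\mathcal D\ge3$, the posterior has a density on its sphere, and $G$ has a nondegenerate Gaussian component on $\mathcal D\cap\{\theta\}^\perp$. So $P_{\mathcal D}\theta$ is almost surely not parallel to $P_{\mathcal D}G$, or to a nonzero $P_{\mathcal D}u$. This also keeps the radius of the sphere, and hence $\rho$, positive.

For a nontrivial scoring query, let $f$ be the density of $\langle u,\vartheta\rangle$ under $\mu$. The conditional joint law of $(b,\theta)$ is $p^{-1}f(b)\,db\;\delta_N\mu'$. By (A.3), the rest of the response carries no further information about $\theta$. The claim is therefore preserved. Also, $b$ has density $f(b)p'/p$, which gives
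$$\mathbb E[p/p'\mid\text{history}]\le1.\tag{A.6}$$

For an aggregation query, (A.2) says that the law of $G$ given $\theta$ is
$$\sqrt{2\pi}\,\rho\;\varphi(G-\omega\theta_\perp)\;\delta(\langle G,\theta\rangle-\omega\rho^2)\,dG.$$
Let $g(G)=\int\varphi(G-\omega P_{U^\perp}\vartheta)\,\mu(d\vartheta)$, which is a probability density on $U^\perp$. Let $f_G$ be the density of $\langle G,\vartheta\rangle$ under $\mu^G$, evaluated at $\omega\rho^2$. The conditional joint law of $(G,\theta)$ is then
$$p^{-1}\sqrt{2\pi}\,\rho\;g(G)f_G\,dG\;\delta_N\mu'.$$
The claim is again preserved, and $G$ has density $\sqrt{2\pi}\rho\,g(G)f_G\,p'/p$.

The covariance $C$ of $\mu^G$ does not depend on $G$, and $f_G\le(2\pi G^\top CG)^{-1/2}$. Consequently
$$\mathbb E\Big[\frac p{p'}\cdot\frac{\sqrt{G^\top CG}}{\rho}\ \Big|\ \text{history}\Big]\le\int g=1.\tag{A.7}$$

**Step 3: $p$ is rarely small.** Consider an aggregation query after which $S\le s$. This event is determined before $G$ is seen.

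The span of the top three eigenvectors of $C$ contains a plane orthogonal to $\theta_\perp$. Given $\theta$, the projection of $G$ on this plane is standard Gaussian. By (A.5), $G^\top CG$ is therefore at least $c$ times a $\chi^2_2$ variable, and so $\mathbb E[(G^\top CG)^{-1/2}\mid\text{history}]\le\sqrt{\pi/(2c)}$.

Put $L=4\operatorname{tr}(\Lambda)/c\ge1$. On the event $N\le2\operatorname{tr}\Lambda$, inequality (A.7) and Cauchy–Schwarz give
$$\mathbb E\big[\sqrt{p/p'}\mid\text{history}\big]\le\Big(\frac{\pi\rho^2}{2c}\Big)^{1/4}\le L^{1/4}.$$
For a scoring query, the corresponding bound is $1$, by (A.6).

Let $p_0$ be the prior density of $N$. Since $S$ is nondecreasing and there are at most $hk$ aggregation queries, iteration yields
$$\mathbb E\big[p^{-1/2};\ S\le s,\ N\le2\operatorname{tr}\Lambda\big]\le L^{hk/4}\int_0^{2\operatorname{tr}\Lambda}\sqrt{p_0}\ \le\ L^{hk/4}\sqrt{2\operatorname{tr}\Lambda}.\tag{A.8}$$

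**Step 4: small balls.** Suppose $S\le s$. Put $M=\sum_{i\ge q+3}\ell_i(s)$ and $\tau=\varepsilon/c$. The indicator of the ball $\|\vartheta-\hat\theta\|^2\le(1-\varepsilon)M$ is at most
$$e^{\tau(1-\varepsilon)M/2}\,e^{-\tau\|\vartheta-\hat\theta\|^2/2}.$$
Reweighting $\mu$ by the second factor gives a multiple of a Gaussian law $\tilde\mu$. By (A.5), and since $\tau\ell_i(s)\le\varepsilon$ for $i\ge q+3$, this multiple is at most
$$\prod_i(1+\tau c_i)^{-1/2}\le e^{-\tau(1-\varepsilon/2)M/2}.$$

The top two covariance eigenvalues of $\tilde\mu$ are at least $c/(1+\varepsilon)\ge c/2$. The density of these two coordinates is thus at most $1/(\pi c)$. Conditioning on the other coordinates and using polar coordinates, we find that $\|\vartheta\|^2$ has density at most $1/c$ under $\tilde\mu$. The ball therefore has $\delta_N\mu$-mass at most
$$\sigma=c^{-1}e^{-\varepsilon^2M/(4c)}.$$
Its posterior probability is at most $\min(1,\sigma/p)\le\sqrt{\sigma/p}$. By (A.8),
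$$\mathbb P\big(\|\theta-\hat\theta\|^2\le(1-\varepsilon)M,\ S\le s,\ N\le2\operatorname{tr}\Lambda\big)\le L^{hk}e^{-\varepsilon^2M/(8c)}.$$

Finally, $q+2\le\varepsilon r_\Lambda$, so (A.1) gives $M\ge(1-\varepsilon)\mathcal E(s)$. Put $x=\mathcal E(s)/c$, which is at least $\nu$. The last bound is at most $(4x\operatorname{tr}(\Lambda)/\mathcal E(s))^{hk}e^{-\varepsilon^2x/16}$. This expression decreases in $x$ for $x\ge16hk/\varepsilon^2$, so we may replace $x$ by $\nu$. $\blacksquare$

### A.2 Proof of Theorem 3.3

Write $\mathcal E_t=\mathcal E(s_t)$, $Q_t=\Lambda\Gamma_t^{-1}$ and $d_t=\operatorname{tr}Q_t$. From (3.1) and (A.1),
$$\frac{d_t}n=\beta_{t+1}=\frac{\mathcal E_t}{\mathcal E_{t-1}},\qquad\|Q_t\|^2\le\frac{d_t}\nu,\qquad\mathbb E\|(I-Q_t)\theta\|^2+\frac{\operatorname{tr}Q_t^2}{s_t}=\mathcal E_t.\tag{A.9}$$

Consider the iteration with $\hat\theta_0=0$, $z_1=y$, $e_t=\theta-\hat\theta_t$ and
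$$\hat\theta_t=Q_t\big(\hat\theta_{t-1}+Zz_t/n\big),\qquad z_{t+1}=Z^\top e_t+(d_t/n)z_t.\tag{A.10}$$
For $t\ge2$ we have $Q_t^{-1}-I=\beta_t(Q_{t-1}^{-1}-I)$. Eliminating $z_t$ therefore gives
$$Q_t^{-1}(\hat\theta_t-\hat\theta_{t-1})=ZZ^\top e_{t-1}/n+\beta_t(\hat\theta_{t-1}-\hat\theta_{t-2}).$$
This also holds for $t=1$, and it is (3.2) with $\hat\theta_t=\Lambda^{1/2}w_t$.

For the rest of this proof, norms and inner products of random vectors are taken in $L^2$. All iterates up to $e_k$ are polynomials in $Z$ of degree at most $D=2k$.

Let $\partial_{ia}=\partial/\partial Z_{ia}$, whose adjoint is $\partial^*_{ia}=Z_{ia}-\partial_{ia}$. Define
$$(\mathsf Az)_i=\sum_a\partial_{ia}z_a,\qquad(\mathsf Be)_a=\sum_i\partial_{ia}e_i.$$
Then $Z=\mathsf A+\mathsf B^*$ and $Z^\top=\mathsf A^*+\mathsf B$.

**Lemma A.3.** *On polynomials of degree at most $D$, and for any deterministic symmetric $Q$,*
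$$\mathsf A\mathsf A^*=n+\mathsf C,\quad\|\mathsf C\|\le D,\qquad\quad\mathsf BQ\mathsf B^*=\operatorname{tr}Q+\mathsf C_Q,\quad\|\mathsf C_Q\|\le D\|Q\|.$$

*Proof.* The relation $\partial_{ia}\partial^*_{jb}=\delta_{ij}\delta_{ab}+\partial^*_{jb}\partial_{ia}$ gives the two decompositions, with
$$\langle e',\mathsf Ce\rangle=\sum_{i,j,a}\mathbb E\,\partial_{ja}e'_i\,\partial_{ia}e_j,\qquad\langle z',\mathsf C_Qz\rangle=\sum_{i,j,a,b}Q_{ij}\,\mathbb E\,\partial_{jb}z'_a\,\partial_{ia}z_b.$$
Neither operator increases the degree. The Hermite expansion shows that $\|\nabla f\|^2\le D\|f\|^2$ whenever $f$ has degree at most $D$. The bounds follow from Cauchy–Schwarz. $\blacksquare$

Put $\eta=D/\nu$. By the lemma, on these polynomials $\mathsf A^*$ has squared norm at most $(1+\eta)n$, and $Q_t\mathsf B^*$ has squared norm at most
$$\operatorname{tr}Q_t^2+\eta d_t\le(1+\eta)d_t.$$
Their adjoints $\mathsf A$ and $\mathsf BQ_t$ lower the degree, and so obey the same bounds.

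Define $\phi_t=z_t-\mathsf A^*e_{t-1}$ and $\psi_t=e_{t-1}-\mathsf Az_t/n$. Since $\mathsf B$ annihilates functions of $\theta$ alone, we have $\phi_1=0$, and (A.10) gives
$$\begin{aligned}\psi_t&=-(\mathsf Ce_{t-1}+\mathsf A\phi_t)/n,\\ e_t&=(I-Q_t)\theta-Q_t\mathsf B^*z_t/n+Q_t\psi_t,\\ \phi_{t+1}&=\mathsf BQ_t\psi_t-\mathsf C_{Q_t}z_t/n.\end{aligned}$$
For the same reason, the first two terms of $e_t$ are orthogonal.

Introduce the normalized norms
$$\bar e_t=\frac{\|e_t\|}{\sqrt{\mathcal E_t}},\quad\bar z_t=\frac{\|z_t\|}{\sqrt{n\mathcal E_{t-1}}},\quad\bar\phi_t=\frac{\|\phi_t\|}{\sqrt{\nu\mathcal E_{t-1}}},\quad\bar\psi_t=\frac{\sqrt n\,\|\psi_t\|}{\sqrt{\nu\mathcal E_{t-1}}}.$$
Using (A.9), $\mathcal E_{t-1}/n=1/s_t$ and $\nu\le n$, we obtain
$$\begin{aligned}\bar z_t&\le(1+\eta)\bar e_{t-1}+\bar\phi_t,&\qquad\bar\psi_t&\le\eta\bar e_{t-1}+(1+\eta)\bar\phi_t,\\ \bar e_t&\le(1+\eta)\max(1,\bar z_t)+\bar\psi_t,&\bar\phi_{t+1}&\le(1+\eta)\bar\psi_t+\eta\bar z_t.\end{aligned}$$
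With $E_t=\max(1,\bar e_t)$ and $F_t=\bar\phi_{t+1}$, these imply the entrywise inequality
$$\binom{E_t}{F_t}\le(1+\eta)^3\begin{pmatrix}1&2\\2\eta&1\end{pmatrix}\binom{E_{t-1}}{F_{t-1}},\qquad\binom{E_0}{F_0}=\binom10.$$
Therefore
$$E_k\le(1+\eta)^{3k}\sum_j\binom k{2j}(4\eta)^j\le e^{3k\eta}\cosh(2k\sqrt\eta)\le e^{5k^2\eta}.$$
Squaring and substituting $\eta=2k/\nu$ proves the theorem. $\blacksquare$

### A.3 Proof of Theorem 3.5

We work in the eigenbasis of $\Lambda$. Constants depend only on $(\alpha,k,a)$.

**The tail task.** For $J=o(n)$, consider the task formed by the coordinates $i>J$. Put $x=1+J+s^{1/\alpha}$. If $x\le d/3$, comparison with an integral gives
$$\mathcal E^{(J)}(s)=\sum_{J<i\le d}\frac1{i^\alpha+s}\asymp x^{1-\alpha}.$$
In particular, the effective rank of this task is of order $J+1$.

Along its recursion (3.1), we have $x_0=J+1$ and $x_{t+1}\asymp n^{1/\alpha}x_t^{1-1/\alpha}$. Thus $x_t/n\asymp((J+1)/n)^{(1-1/\alpha)^t}=o(1)$, which justifies the condition $x_t\le d/3$ at each stage. It follows that
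$$\mathcal E^{(J)}(s_k)\asymp n^{1-\alpha}\Big(\frac n{J+1}\Big)^{\gamma_k}.\tag{A.11}$$

**Lower bound.** A reasoner for the full task yields one for the tail task, with no larger risk. The new reasoner samples the first $J$ coordinates of the features and of $w$ itself, and uses them to simulate the full labels and responses.

Take $J=\lceil C_0h\log n\rceil$, with $C_0$ large enough that the prefactor in Theorem 3.2 is at least $1/2$. Equation (A.11) gives the lower bound.

**Upper bound.** For $h=1$, apply Theorem 3.3 and (A.11) with $J=0$, noting that $\nu\ge1$. Otherwise let $J=h-1$. Split $Z$ into its first $J$ rows $Z_1$ and the remaining rows $Z_2$, and split $\theta$ likewise.

In the first step, use $J$ scoring queries to read $Z_1$, and $J$ aggregation queries to obtain $Z_2Z_1^\top$. Let $O\in\mathbb R^{n\times(n-J)}$ be an orthonormal basis of $\ker Z_1$. Then $Z_2O$ is standard Gaussian and independent of $Z_1$, and $O^\top y=(Z_2O)^\top\theta_2$. The remaining head runs (3.2) on this tail problem for all $k$ steps. This is possible because $O$ is known before the first aggregation phase. Call the result $\hat\theta_2$.

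Finally, output
$$\hat\theta_1=(Z_1Z_1^\top)^{-1}(Z_1y-Z_1Z_2^\top\hat\theta_2).$$
Given $Z_1$, the matrix $Z_2Z_1^\top$ is independent of $Z_2O$. Hence
$$\mathbb E\|\hat\theta_1-\theta_1\|^2=\mathbb E\operatorname{tr}(Z_1Z_1^\top)^{-1}\cdot\mathbb E\|\hat\theta_2-\theta_2\|^2=\frac J{n-J-1}\,\mathbb E\|\hat\theta_2-\theta_2\|^2.$$
Theorem 3.3 and (A.11), with $n-J\asymp n$ examples, complete the proof. $\blacksquare$

### A.4 Proof of Theorem 4.1

**(a)** For $t\ge K$, the error $e_t=w_t-w$ satisfies
$$\Gamma_Ke_t-(T_K-\widehat\Sigma)e_{t-1}+\beta_K\Lambda e_{t-2}=0.\tag{A.12}$$
Suppose $\widehat\Sigma\prec2T_K$. Let $\zeta$ be a characteristic root, with a nonzero complex vector $v$. Then
$$g\zeta^2-(g+b-\sigma)\zeta+b=0,$$
where $g=v^*\Gamma_Kv$, $b=\beta_Kv^*\Lambda v$ and $\sigma=v^*\widehat\Sigma v$. We have $g>b\ge0$ and $0\le\sigma<2(g+b)$.

If $\sigma>0$, this quadratic is positive at $\pm1$ and the product of its roots lies in $[0,1)$. Both roots are then in the open unit disc. If $\sigma=0$, the roots are $1$ and $b/g$.

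A nontrivial Jordan block at $1$ would give a solution $e_t=tv+v'$ with $v\ne0$. This requires $\widehat\Sigma v=0$ and $(\Gamma_K-\beta_K\Lambda)v=-\widehat\Sigma v'$. Taking the inner product with $v$ contradicts $\Gamma_K\succ\beta_K\Lambda$. So $e_t$ converges geometrically, and by (A.12) its limit lies in $\ker\widehat\Sigma=\ker X^\top$.

Now suppose $\widehat\Sigma\not\preceq2T_K$. The symmetric matrix $\zeta^2\Gamma_K-\zeta(T_K-\widehat\Sigma)+\beta_K\Lambda$ has a negative eigenvalue at $\zeta=-1$, and it is positive definite for very negative $\zeta$. It is therefore singular at some $\zeta<-1$.

**(b)** Write $T_K=\Lambda+W$, where $W=(I+s_{K-1}\Lambda)/s_K$. For every $K$, the recursion (3.1) gives the exact identity
$$\operatorname{tr}(\Lambda W^{-1})=s_K\,\mathcal E(s_{K-1})=n.$$

Let $Y=\sup\{\|X^\top v\|:v^\top T_Kv\le1\}$. We must show that $Y<\sqrt{2m}$ with the stated probability. We use the comparison process of Gordon (1985).

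Write $X=\Sigma^{1/2}Z$ and $x=\Sigma^{1/2}v$, and let $g\in\mathbb R^d$ and $g'\in\mathbb R^m$ be independent standard Gaussians. For unit vectors $z$, compare $\langle x,Zz\rangle$ with $\|x\|\langle g',z\rangle+\langle g,x\rangle$. The increment variance of the second process exceeds that of the first by
$$(\|x\|-\|x'\|)^2+2\big(\|x\|\|x'\|-\langle x,x'\rangle\big)\big(1-\langle z,z'\rangle\big)\ge0.$$
Since $\|x\|^2+v^\top Wv\le1$, the Sudakov–Fernique and Cauchy–Schwarz inequalities give
$$\mathbb EY\le\mathbb E\sqrt{\|g'\|^2+\|W^{-1/2}\Sigma^{1/2}g\|^2}\le\sqrt{m+n}.$$
The function $Y$ is $1$-Lipschitz in $Z$. Gaussian concentration therefore yields
$$\mathbb P(Y\ge\sqrt{2m})\le e^{-(\sqrt{2m}-\sqrt{m+n})^2/2}\le e^{-(m-n)^2/(16m)}.$$

**(c)** Here $s_t=t$. By the Marchenko–Pastur law, with probability tending to one $\widehat\Sigma$ has an eigenvalue $\sigma>4$. The component $\epsilon_t$ of the error along its eigenvector is almost surely nonzero at $t=0$. With $j=\min(t,K)$, it satisfies
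$$(1+1/j)\,\epsilon_t=(2-\sigma)\epsilon_{t-1}-(1-1/j)\,\epsilon_{t-2},\qquad\epsilon_{-1}=\epsilon_0.$$
Induction gives $|\epsilon_t|\ge(1+(\sigma-4)/2)\,|\epsilon_{t-1}|$, so the chain diverges. $\blacksquare$
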